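\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\iv}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\begin{document}

\begin{frontmatter}

\title{Constant-factor enclosures of interval matrix powers up to the fifth, NP-hardness from the sixth, and a study of the symmetric spectral decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Computing the exact hull of the cube of a general or symmetric interval matrix is known to be NP-hard. We determine for which fixed exponents $k$ the power can be enclosed with bounded overestimation. For $k\le5$, a deterministic polynomial algorithm returns an enclosure in which every entry is at most a constant times wider than necessary, whatever the dimension and the data. For every $k\ge6$, achieving any constant factor is NP-hard. Both statements hold for general and for symmetric interval matrices. We also consider the spectral decomposition of symmetric interval matrices of order $n$ with disjoint Bauer--Fike discs. We enclose each eigenvector so that the Euclidean norm of the radii is optimal up to a factor depending only on the relative separation of the discs. Entry by entry, even the factor $2^{n^{1-\varepsilon}}$ is NP-hard to achieve, for eigenvalues as well as eigenvectors.
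\end{abstract}

\end{frontmatter}

\section{Introduction}

When the entries of a matrix are known only to lie in intervals, one looks for intervals containing all possible values of its eigenvalues, eigenvectors or powers. Such intervals are useful only if they are not much wider than the true ranges. This paper asks what can be guaranteed about their width in polynomial time.

Hartman, Hlad\'{\i}k and \v{R}\'{\i}ha \cite{HHR} gave an algorithm enclosing the spectral decomposition of an interval matrix whose Bauer--Fike discs are disjoint. They applied it to matrix powers and assessed the widths experimentally. They also proved that the exact hull of the cube of a symmetric interval matrix is NP-hard to compute, as Kosheleva et al.~\cite{KKMN} had done for general interval matrices. Hartman and Hlad\'{\i}k \cite{HH} then found special classes with tractable powers. Other verified enclosures of eigenpairs appear in \cite{CL,MORO,Rump}. Bounded relative overestimation is NP-hard for interval linear systems \cite{KL} and for ranges of arbitrary polynomials \cite{KK}. We know of no earlier work that settles this question for matrix powers.

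Our main result, Theorem~\ref{thm:main}, replaces the NP-hardness of the exact cube by a classification of all fixed exponents. Unless $\mathrm{P}=\mathrm{NP}$, a polynomial algorithm with constant entrywise overestimation exists if and only if the exponent is at most five. Theorems~\ref{thm:eigval} and~\ref{thm:eigvec} treat the same question for the symmetric spectral decomposition under the disjointness assumption of \cite{HHR}. We begin by fixing the measure of overestimation.

\subsection{Interval notation}

An interval matrix $\iv{A}$ with midpoint $A^c$ and radius $A^\Delta$ consists of the matrices $A^c+E$ with $|E|\le A^\Delta$ entrywise. If $A^c$ and $A^\Delta$ are symmetric, $\iv{A}^S$ denotes the set of its symmetric members. An enclosure of a bounded set of vectors or matrices is an interval vector or matrix containing it, and the hull is the smallest enclosure. An enclosure $\iv{B}$ of a set with hull $\iv{H}$ is \emph{$\gamma$-tight} if
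$$
B^\Delta\le\gamma H^\Delta\quad\text{entrywise}.
$$
Inputs are rational and running time refers to the Turing model, except in Theorem~\ref{thm:eigvec}.

We write $e$ for the vector of ones, $e_i$ for the canonical unit vectors, and put $\sgn0=1$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\|M\|_{\infty,1}=\max\{x^TMy;\ |x|\le e,\ |y|\le e\}$. We use the following result twice; see also \cite[Theorem 1.3]{BGGLT}.

\begin{theorem}[Bri\"et--Regev--Saket \cite{BRS}]\label{thm:brs}
For every $\gamma<\pi/2$, approximating $\|M\|_{\infty,1}$ within the factor $\gamma$ is NP-hard.
\end{theorem}

\section{Spectral decomposition of a symmetric interval matrix}

Let $\iv{A}^S$ have order $n$. Let $\lambda_1<\dots<\lambda_n$ be the eigenvalues of $A^c$, with orthonormal eigenvectors $v^1,\dots,v^n$. Put $g=\min_i(\lambda_{i+1}-\lambda_i)$ and $r=\|A^\Delta\|_2$. The disjointness condition of \cite{HHR} takes the following form.
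\begin{quotation}\noindent
\textbf{Assumption.} The ratio $\theta=r/g$ is less than $1/2$.
\end{quotation}
The $i$-th eigenvalue of each $A\in\iv{A}^S$ is then simple and lies in $[\lambda_i-r,\lambda_i+r]$. By its eigenvector we mean the unit eigenvector $x$ with $x^Tv^i>0$; the proof of Theorem~\ref{thm:eigvec} shows that this product cannot vanish. Enclosures of the eigenvalues and eigenvectors form a spectral decomposition $\iv{A}^S\subseteq\iv{Q}\iv{\Lambda}\iv{Q}^T$.

\subsection{Enclosing the eigenvalues}

No fixed margin in the Assumption makes entrywise tightness tractable. The proof uses the standard device of amplifying a gap by a product of independent copies.

\begin{theorem}\label{thm:eigval}
Fix $\varepsilon\in(0,1)$ and $\theta_0\in(0,1/4]$. For symmetric interval matrices with $\theta\le\theta_0$, computing a $2^{n^{1-\varepsilon}}$-tight enclosure of the eigenvalues is NP-hard. The same holds for the eigenvectors.
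\end{theorem}

\begin{proof}
Let $M\ne0$ be an integer $N\times N$ matrix and $m=N^{\lceil2/\varepsilon\rceil}$. Form an acyclic digraph with junctions $0,\dots,m$ and two layers of $N$ vertices between consecutive junctions. The arcs from junction $j-1$ to the first layer have weights $x^j\in[-\eta,\eta]^N$. The arcs between the layers have weights $M$, and those from the second layer to junction $j$ have weights $y^j\in[-\eta,\eta]^N$. The weighted adjacency matrix $G$ has order $\nu=O(mN)$, and
$$
\varphi:=e_0^T(I-G)^{-1}e_m=\prod_{j=1}^m(x^j)^TMy^j
$$
has range $[-\mu,\mu]$, where $\mu=(\eta^2\|M\|_{\infty,1})^m\ge\eta^{2m}$.

Since $(G^c)^2=0$, both $I-G^c$ and its inverse have spectral norm at most $\kappa=1+\sum_{a,b}|M_{ab}|$. Put $L=2\kappa^2$, $D=\diag(L,\dots,L^\nu)$ and
$$
B=\begin{pmatrix}0&D(I-G)\\(I-G)^TD&0\end{pmatrix},\qquad
w=\begin{pmatrix}De_m\\e_0\end{pmatrix},\qquad
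A=\begin{pmatrix}0&\tau w^T\\\tau w&B\end{pmatrix}.
$$
The matrices $A$ form a symmetric interval matrix of order $n=2\nu+1$. Choose positive rationals $\eta,\tau$ of polynomial size with
$$
n\eta\le\theta_0,\qquad \tau\|w\|_2\le1/4,\qquad \tau^2\|w\|_2^4\le\eta^{2m}/3.
$$
The $i$-th smallest singular value of $D(I-G^c)$ lies in $[L^i/\kappa,\kappa L^i]$. Hence zero and the eigenvalues of $B^c$ are at mutual distance at least $2$. By Weyl's inequality $g\ge3/2$. Since $r\le\theta_0$, we have $\theta\le\theta_0$.

The middle eigenvalue $\lambda$ of $A$ satisfies $|\lambda|\le\tau\|w\|_2+r\le1/2$, so $B^{-1}$ and $(B-\lambda I)^{-1}$ have norm at most one. Its eigenvector is proportional to $(1,z^T)^T$, where $z=-\tau(B-\lambda I)^{-1}w$, and $\lambda=\tau w^Tz$. We obtain in turn
$$
\|z\|_2\le\tau\|w\|_2,\qquad|\lambda|\le\tau^2\|w\|_2^2,\qquad
\|z+\tau B^{-1}w\|_2\le\tau^3\|w\|_2^3.
$$
As $w^TB^{-1}w=2\varphi$, it follows that $|\lambda+2\tau^2\varphi|\le\tau^2\mu$. Thus the range of $\lambda$ has radius between $\tau^2\mu$ and $3\tau^2\mu$.

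Since $\|z\|_2\le1/4$, our sign convention gives the first entry of the eigenvector the same sign for all $A$, say positive. The second block of $B^{-1}w$ is $(I-G)^{-1}e_m$, which has $\varphi$ as an entry. Normalization changes $z$ by at most $\|z\|_2^3/2$. So one entry of the eigenvector is within $\frac32\tau^3\|w\|_2^3\le\tau\mu/2$ of $-\tau\varphi$, and its range has radius between $\tau\mu/2$ and $3\tau\mu/2$.

In either case a $\gamma$-tight enclosure determines $\|M\|_{\infty,1}$ within the factor $(3\gamma)^{1/m}$. For $\gamma=2^{n^{1-\varepsilon}}$ this factor is $1+O(1/N)$, and Theorem~\ref{thm:brs} applies.
\end{proof}

\subsection{Enclosing the eigenvectors}

A guarantee independent of $n$ is possible if the radii of an eigenvector are measured together. We use classical first order perturbation theory \cite{SS}. The additional point is that separation of all the eigenvalues bounds the reduced resolvent in the Frobenius norm.

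Fix $i$, write $v=v^i$ and $S=\sum_{l\ne i}v^l(v^l)^T/(\lambda_l-\lambda_i)$, and let $S_{j*}$ be the $j$-th row of $S$. Define
\begin{gather*}
h_j=\sum_aA^\Delta_{aa}|S_{ja}v_a|+\sum_{a<b}A^\Delta_{ab}|S_{ja}v_b+S_{jb}v_a|,\\
\omega=\frac{\min\{\|h\|_2,\theta\}}{1-2\theta},\qquad
f_j=2r\omega\|S_{j*}\|_2+\tfrac12\omega^2|v_j|,\qquad
\beta=\frac{5\theta}{(1-2\theta)^2}.
\end{gather*}

\begin{theorem}\label{thm:eigvec}
Under the Assumption, $[v-h-f,\,v+h+f]$ encloses the $i$-th eigenvectors of $\iv{A}^S$. If $\varrho$ is the radius vector of their hull, then
$$
\|h+f\|_2\le\frac{1+\beta}{\max\{1-\beta,\,1/8\}}\,\|\varrho\|_2 .
$$
Given $r$ and the eigenpairs of $A^c$, all $n$ enclosures take $O(n^4)$ arithmetic operations and square roots.
\end{theorem}

\begin{proof}
Let $(A^c+E)x=(\lambda_i+\delta)x$ with $|\delta|\le r$ and $\|x\|_2=1$. Write $x=\alpha v+z$ with $z\perp v$ and $\alpha\ge0$. Multiplication by $S$ gives
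$$
z=-S(E-\delta I)x=-\alpha SEv-S(E-\delta I)z.
$$
The range of $(SEv)_j$ is exactly $[-h_j,h_j]$, and $\|S\|_2\le1/g$. Hence $\|z\|_2\le\alpha\|SEv\|_2/(1-2\theta)\le\alpha\omega$. So $\alpha>0$, the angle between $x$ and $v$ has tangent at most $\omega$, and $u=x-v$ satisfies $\|u\|_2\le\omega$. From $1-\alpha=\|u\|_2^2/2$ we get $u+SEv=-S(E-\delta I)u-\frac12\|u\|_2^2v$. Therefore
\begin{equation}\label{eq:rem}
|u_j+(SEv)_j|\le2r\|S_{j*}\|_2\|u\|_2+\tfrac12\|u\|_2^2|v_j|\le f_j .
\end{equation}
This proves the inclusion, and also $h\le\varrho+f$.

Next, $\|S\|_F^2\le2\sum_{l\ge1}(lg)^{-2}\le4/g^2$. Thus $\|f\|_2\le\omega(4\theta+\omega/2)\le\beta\|h\|_2$, which yields $\|h+f\|_2\le(1+\beta)\|h\|_2$ and $(1-\beta)\|h\|_2\le\|\varrho\|_2$. Finally, $|u|\le2\varrho$ and $\|u\|_2\le\sqrt2$, so the first inequality of \eqref{eq:rem} gives
$$
\|h\|_2\le(2+8\theta+\sqrt2)\|\varrho\|_2\le8\|\varrho\|_2.
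$$
The formulas cost $O(n^3)$ operations for each $i$.
\end{proof}

The method solves no interval linear system, so it cannot break down under the Assumption. Its overestimation factor is $1+O(\theta)$ as $\theta\to0$, uniformly in $n$.

\section{Computing powers of interval matrices}

Denote by $[\iv{A}^k]$ and $[(\iv{A}^S)^k]$ the hulls of $\{A^k;\ A\in\iv{A}\}$ and $\{A^k;\ A\in\iv{A}^S\}$. The Assumption plays no role in this section.

\begin{theorem}\label{thm:main}
Fix $k\ge1$. The following holds both for $[\iv{A}^k]$ and for $[(\iv{A}^S)^k]$.
\begin{enumerate}
\item[(a)] If $k\le5$, a deterministic polynomial algorithm computes a $\gamma_0$-tight enclosure, where $\gamma_0$ is an absolute constant.
\item[(b)] If $k\ge3$ and $1\le\gamma<\pi/2$, computing a $\gamma$-tight enclosure is NP-hard.
\item[(c)] If $k\ge6$, computing a $\gamma$-tight enclosure is NP-hard for every constant $\gamma\ge1$. Moreover, for some absolute constant $c>0$, no polynomial algorithm computes $O((\log n)^c)$-tight enclosures unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$. Both claims hold even if $A^\Delta$ vanishes outside the diagonal, one row and one column.
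\end{enumerate}
\end{theorem}

\subsection{Three classes of trilinear forms}

For a polynomial $p$ on a box centered at zero, let $\|p\|$ be the maximum of $|p|$ on the box. The symbols $\lesssim$ and $\asymp$ hide absolute constants. A nonnegative quantity is \emph{estimable} if it can be approximated within a constant factor in deterministic polynomial time.

The first lemma is Auerbach's choice of a basis.

\begin{lemma}\label{lem:auer}
Let $M$ have rank at most $\rho$, and let $\iv{x}$ be a box centered at zero. There are $x^1,\dots,x^\rho\in\iv{x}$ such that $\max_{x\in\iv{x}}|x^TMz|\le\sum_l|(x^l)^TMz|$ for all $z$.
\end{lemma}

\begin{proof}
From the compact set $\{M^Tx;\ x\in\iv{x}\}$ choose a basis $M^Tx^l$ of its span with maximal volume, and let any remaining $x^l$ be zero. By Cramer's rule, every point of the set has coordinates in $[-1,1]$ in this basis.
\end{proof}

We use Grothendieck's inequality \cite{KN} in the following form. There is a constant $K_G<2$ such that, for every matrix $U$ with unit columns and all vectors $g_j$,
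\begin{equation}\label{eq:gro}
\sum_j\|Ug_j\|_2\le K_G\max_{|x|\le e}\sum_j|x^Tg_j|.
\end{equation}
Its algorithmic use for bilinear forms is well known \cite{AN}. Applying it repeatedly, as in (i) below, is in the spirit of the multilinear inequalities of Blei and Tonge; see \cite{Blei}.

\begin{lemma}\label{lem:tri}
The norm of a bilinear form is estimable. For fixed $\rho$, so is the norm of a trilinear form $T(x,y,z)$ given in one of the following ways:
\begin{enumerate}
\item[(i)] $T=\sum_jy_j\,x^TQ_jz$, where each $Q_j$ has rank at most $\rho$;
\item[(ii)] $T$ is a sum of $\rho$ products of a linear form in one argument and a bilinear form in the other two;
\item[(iii)] $T=\sum_c(y^c)^TM_c(x)z^c$, where the $y^c$ and $z^c$ are disjoint blocks of $y$ and $z$, and each $M_c(x)$ is linear in $x$ and has rank at most $\rho$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
After scaling, all variables range over $[-1,1]$.

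(i) Consider the semidefinite program
$$
\max\ \sum_j\langle Q_j,W_j\rangle\quad\text{subject to}\quad
\begin{pmatrix}G&W_j\\W_j^T&G'\end{pmatrix}\succeq0\ \ \text{for all }j,\quad \diag G=e,\quad\diag G'=e.
$$
For sign vectors $x,y,z$, the point $G=xx^T$, $G'=zz^T$, $W_j=y_jxz^T$ is feasible. So the optimum is at least $\|T\|$.

For any feasible point, $U=G^{1/2}$ and $V=(G')^{1/2}$ have unit columns, and $W_j=UO_jV$ with $\|O_j\|_2\le1$. By the rank bound, $\langle Q_j,W_j\rangle\le\rho\|UQ_jV\|_2=\rho\|UQ_jV\eta_j\|_2$ for some unit vector $\eta_j$. Two applications of \eqref{eq:gro} give
$$
\sum_j\|UQ_jV\eta_j\|_2\le K_G\max_x\sum_j|x^TQ_jV\eta_j|
\le K_G\max_x\sum_j\|VQ_j^Tx\|_2\le K_G^2\|T\|.
$$
Thus the optimum is at most $\rho K_G^2\|T\|$.

In the off-diagonal coordinates, the feasible set is bounded and contains a ball of inverse polynomial radius about zero. The optimum is at least the largest modulus of a coefficient of $T$. Hence the ellipsoid method \cite{GLS} finds it within the factor two in polynomial time. Bilinear forms are the special case of a scalar $z$.

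(ii) Let one of the products be $(u^Tx)B(y,z)$ with $u\ne0$; the other arguments are treated alike. Put $Px=(u^Tx/\|u\|_1)\sgn(u)$, $T_1=T(Px,y,z)$ and $T_2=T(x-Px,y,z)$. Then $\|T_1\|=\|T(\sgn(u),\cdot,\cdot)\|\le\|T\|$, and so
$$
\|T\|\le\|T_1\|+\|T_2\|\le3\|T\|.
$$
Here $\|T_1\|$ is the norm of a bilinear form, and $T_2$ is a sum of $\rho-1$ products because $u^T(x-Px)=0$. Induction on $\rho$ finishes the argument.

(iii) If $M$ has rank at most $\rho$, Lemma~\ref{lem:auer} with $z=e_j$ gives $\sum_{i,j}|M_{ij}|\le\sum_l\|M^Tx^l\|_1\le\rho\|M\|_{\infty,1}$. Since $\|T\|=\max_x\sum_c\|M_c(x)\|_{\infty,1}$, we obtain
$$
\|T\|\le\max_x\sum_{c,i,j}|M_c(x)_{ij}|\le\rho\|T\|.
$$
The middle term is the norm of a bilinear form.
\end{proof}

\subsection{Powers up to the fifth}

An entry of $A^k$ is a sum over walks. Walks that use the same uncertain entries in different orders may cancel, so they must be estimated together. We group them by the graph that these entries form.

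\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Write $C=A^c$ and $R=A^\Delta$. Fix indices $s,t$, possibly equal, and call them \emph{terminals}. Let
$$
p(E)=((C+E)^k)_{st}-(C^k)_{st},\qquad|E|\le R,
$$
where $E=E^T$ in the symmetric case. Since $p(0)=0$, the norm $\|p\|$ is at most twice the radius of the $(s,t)$ entry of the hull. It suffices to show that $\|p\|$ is estimable. We then return the interval with midpoint $(C^k)_{st}$ and an upper estimate of $\|p\|$ as radius.

\paragraph{Step 1: Multilinear forms}
Let $p_\ell$ be the homogeneous part of $p$ of degree $\ell$. All norms on univariate polynomials of degree at most five are equivalent. Applying this to $\tau\mapsto p(\tau E)$ gives $\|p\|\asymp\sum_\ell\|p_\ell\|$.

Let $\partial_{uv}$ be the derivative with respect to the variable in position $(u,v)$, so that $\partial_{uv}=\partial_{vu}$ in the symmetric case. For independent, not necessarily symmetric matrices with $|X^i|\le R$, put
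$$
T_\ell(X^1,\dots,X^\ell)=\sum_{u_1,v_1,\dots,u_\ell,v_\ell}
\partial_{u_1v_1}\cdots\partial_{u_\ell v_\ell}p(0)\;X^1_{u_1v_1}\cdots X^\ell_{u_\ell v_\ell}.
$$
In the general case $T_\ell$ is the $\ell$-th derivative of $p$ at zero. In the symmetric case it is this derivative evaluated at the symmetric matrices with off-diagonal entries $X^i_{uv}+X^i_{vu}$ and diagonal entries $X^i_{uu}$. These matrices cover the original box and stay within twice that box. In both cases polarization gives $\|T_\ell\|\asymp\|p_\ell\|$.

By the product rule, each coefficient of $T_\ell$ is the total weight of its \emph{traversals}. A traversal is a walk of $k$ steps from $s$ to $t$ with $\ell$ distinct steps marked $1,\dots,\ell$. The step marked $i$ goes from $u_i$ to $v_i$, or in either direction in the symmetric case. The weight is the product of the entries of $C$ along the unmarked steps. All coefficients are computable in polynomial time.

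\paragraph{Step 2: Patterns}
A \emph{pattern} $H$ records which of $s,t,u_1,v_1,\dots,u_\ell,v_\ell$ coincide. We view it as a multigraph with numbered edges $u_iv_i$, and call its non-terminal vertices \emph{free}. Let $T_H$ be the part of $T_\ell$ with pattern $H$.

Multiplying the coefficients by a function of one index with values in $[-1,1]$ does not increase the norm, since an argument absorbs the factor. In particular, we may require an index to equal a terminal. We may also require two indices $u,v$ to be equal: multiply by $\xi_u\xi_v$, where $\xi$ is a random sign vector, and average. By subtraction, requiring an inequality at most doubles the norm. Therefore $\|T_H\|\lesssim\|T_\ell\|$. The number of patterns is bounded, so
\begin{equation}\label{eq:patterns}
\|p\|\asymp\sum_H\|T_H\|.
\end{equation}
Only patterns with a traversal contribute, and they have $h\le4$ free vertices.

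To remove the constraint that free vertices take distinct values, we use color coding \cite{AYZ}. Let $\chi:\{1,\dots,n\}\to\{1,2,3,4\}$ range over a uniform $4$-wise independent family of size $O(n^4)$. Polynomials of degree at most three over a field of order $2^j\ge\max\{n,4\}$, followed by projection onto two bits, provide such a family. Let $T_{H,\chi}$ be the part of $T_H$ in which the $i$-th free vertex has color $i$. Then $\|T_{H,\chi}\|\le\|T_H\|$ and $T_H=4^h\,\mathbb{E}_\chi T_{H,\chi}$. Hence $\|T_H\|\asymp\max_\chi\|T_{H,\chi}\|$.

In $T_{H,\chi}$ the free vertices range independently over disjoint sets. The \emph{support} of an edge is the set of its free ends, and the relevant entries of its argument are indexed by the values of this support. If one support is contained in another, we merge the two arguments into one, indexed by the larger support and with the products of the radii as radii. The norm is unchanged. Indeed, the products lie in the new box, and they fill it when the argument with the smaller support is fixed at its upper bound.

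After all merging, one argument remains for each maximal support. In a traversal, the marked steps among the first two have nested supports, and so do those among the last two. Thus at most two arguments remain if $k\le4$, and at most three if $k=5$. Lemma~\ref{lem:tri} handles at most two arguments.

\paragraph{Step 3: Patterns with three arguments}
Let $k=5$, let $H$ have three maximal supports, and let $s,a,b,c,d,t$ be a traversal. Step~3 of the walk is marked, as is at least one step on each side of it. The three maximal supports are pairwise incomparable, which has these consequences:
\begin{itemize}
\item $a$ and $d$ are free and lie outside $\{b,c\}$, and at least one of $b,c$ is free;
\item if $ab$ is marked, then $c$ is free and $c\ne b$;
\item if $cd$ is marked, then $b$ is free and $b\ne c$;
\item $a\ne d$ unless both $ab$ and $cd$ are marked.
\end{itemize}
This leaves the four cases below. In each we examine all traversals of $H$, using that every non-terminal vertex has even degree in a walk from $s$ to $t$. They all stay on the vertices of $H$. So they form a bounded list that does not depend on the values of the free vertices.

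\emph{Case 1: $ab$ and $cd$ are marked, and $a\ne d$.} The edges $ab,bc,cd$ avoid the terminals, so they are the three middle steps of every traversal. The walk is $s,a,b,c,d,t$ or $s,d,c,b,a,t$, and its weight has the form $\phi(a)\psi(d)$. Lemma~\ref{lem:tri}(i) applies with $j=(b,c)$.

\emph{Case 2: neither $ab$ nor $cd$ is marked, and $b,c$ are free, possibly equal.} The edges are $sa,bc,dt$. The edge $bc$ meets neither a terminal nor another edge, so in every traversal it lies between the two unmarked steps. Their other ends are $a$ and $d$, which have odd degree in $H$. The weight has the form $\phi(a,b)\psi(c,d)$ or $\phi(a,c)\psi(b,d)$. Again Lemma~\ref{lem:tri}(i) applies with $j=(b,c)$.

\emph{Case 3: exactly one of $ab,cd$ is marked, or neither is marked and one of $b,c$ is a terminal.} Up to reversal of the walk, $a,b,d$ are distinct free vertices, $b\ne c$, and the edges are $sa$, $bc$ and one or both of $cd$, $dt$. If $c$ is free, then $cd$ is present.

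If both $cd$ and $dt$ are present, the only unmarked step joins the odd vertices $a$ and $b$. Otherwise there are two unmarked steps, and the free vertices of odd degree are exactly $a,b,d$. The four ends of the unmarked steps are then $a,b,d$ and a terminal. Either way, each weight is a function of two of $a,b,d$ times a function of the third.

If $c$ is a terminal, the arguments are indexed by $a$, $b$ and $d$, and Lemma~\ref{lem:tri}(ii) applies. If $c$ is free, they are indexed by $a$, $(b,c)$ and $(c,d)$. No unmarked step can then join $b$ and $d$, because $b,c,d$ would be disconnected from the rest of the walk. So each weight is $\phi(a,b)\psi(d)$ or $\phi(a,d)\psi(b)$. After summation against the first argument, each gives a matrix in $(b,d)$ of rank at most one. Lemma~\ref{lem:tri}(iii) applies.

\emph{Case 4: $ab$ and $cd$ are marked, and $a=d$.} The three middle steps of every traversal go around the triangle $abc$. If $H$ has a further edge, it joins $a$ to a terminal and forces the tour of the triangle to start and end at $a$. The coefficient then depends only on $a$, and one argument absorbs its sign. The norm is therefore the sum of the moduli of the coefficients times the radii. If $H$ has no further edge, we call it a \emph{bare triangle}.

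Thus every term of \eqref{eq:patterns} is estimable, except possibly those of the bare triangles.

\paragraph{Step 4: Bare triangles}
Renumbering the edges of a pattern does not change the norm. In the symmetric case, neither does reversing an edge. So it suffices to treat $\triangle=(ab,bc,ca)$. We compare it with the path $\Pi=(ab,bc,cd)$ on four free vertices.

Put $W_{ad}=C_{sa}C_{dt}$ in the general case and $W_{ad}=C_{sa}C_{dt}+C_{sd}C_{at}$ in the symmetric case. Then $W$ has rank at most two. The coefficients of $T_\Pi$ are $W_{ad}$, and those of $T_\triangle$ are $W_{aa}+W_{bb}+W_{cc}$. With sums over distinct non-terminal indices, define
$$
\tau_{abc}=|W_{aa}+W_{bb}+W_{cc}|R_{ab}R_{bc}R_{ca},\qquad
\Sigma_\triangle=\sum\tau_{abc},\qquad
\Sigma_\Pi=\sum|W_{ad}|R_{ab}R_{bc}R_{cd}.
$$
We claim that
\begin{equation}\label{eq:triangle}
\|T_\triangle\|\le\Sigma_\triangle\lesssim\|T_\triangle\|+\|T_\Pi\|.
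\end{equation}
This will finish the proof, since the explicit sum $\Sigma_\triangle$ may then replace $\|T_\triangle\|$ in \eqref{eq:patterns}. The left inequality is clear.

First we bound $\Sigma_\Pi$. Fix $\chi$, let $a,b,c,d$ range over their color classes, and restrict $W$ accordingly. For each $b$, Lemma~\ref{lem:auer} for $W$ and the box $|x_a|\le R_{ab}$ gives vectors $x^{b,1},x^{b,2}$. For each $c$, the lemma for $W^T$ and the box $|z_d|\le R_{cd}$ gives $z^{c,1},z^{c,2}$. Then
$$
\sum_{a,d}R_{ab}|W_{ad}|R_{cd}\le\sum_l\sum_d|(x^{b,l})^TWe_d|R_{cd}\le\sum_{l,l'}|(x^{b,l})^TWz^{c,l'}|.
$$
Multiply by $R_{bc}$ and sum over $b,c$. Each of the four pairs $(l,l')$ contributes a value attained by $T_{\Pi,\chi}$. Averaging over $\chi$ yields
\begin{equation}\label{eq:path}
\Sigma_\Pi\le4^5\|T_\Pi\|.
\end{equation}

Next, give the entries of the first and third arguments of $T_\triangle$ maximal moduli and independent random signs. The coefficient of $X^2_{bc}$ becomes a sum over $a$ of terms with independent signs. Its expected modulus is at least the largest modulus of a term. Choosing $X^2$ to match the signs gives
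\begin{equation}\label{eq:max}
\sum_{b,c}\max_a\tau_{abc}\le\|T_\triangle\|.
\end{equation}

Finally, fix $b,c$ and put $M_{ad}=R_{ab}W_{ad}R_{cd}$ for $a,d\notin\{s,t,b,c\}$. Order the indices by nonincreasing $|M_{aa}|$, and call all but the first two \emph{light}. Any three consecutive indices span a singular principal submatrix, which cannot be strictly diagonally dominant. Hence the modulus of its last diagonal entry is at most the sum of the moduli of its off-diagonal entries. Each off-diagonal position occurs in at most two of these submatrices, so
\begin{equation}\label{eq:light}
\sum_{a\text{ light}}|M_{aa}|\le2\sum_{a\ne d}|M_{ad}|.
\end{equation}
By cyclic symmetry, the triples with $|W_{aa}|\ge\max\{|W_{bb}|,|W_{cc}|\}$ carry at least a third of $\Sigma_\triangle$. For them, $\tau_{abc}\le3R_{bc}|M_{aa}|$. Using \eqref{eq:light} for light $a$ and \eqref{eq:max} for the other two indices, we get
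$$
\Sigma_\triangle/3\le6\Sigma_\Pi+2\|T_\triangle\|.
$$
Together with \eqref{eq:path}, this proves \eqref{eq:triangle}.
\end{proof}

\subsection{Lower bounds for the third and sixth powers}

Hardness passes from one exponent to all larger ones.

\begin{observation}\label{obs:pad}
Let $A$ have order $n$ and entries of modulus at most $\alpha$, where $\alpha\ge1$. Attach a path of $j$ new edges from a new index $s'$ to $s$, with weight $\tau\in(0,1]$ in both directions. The resulting matrix $\tilde A$ satisfies
$$
|\tau^{-j}(\tilde A^{k+j})_{s't}-(A^k)_{st}|\le\tau\,((n+j)\alpha)^{k+j}.
$$
\end{observation}

\begin{proof}
A walk from $s'$ to $t$ takes at least $j$ steps along new edges. The walks taking exactly $j$ contribute $\tau^j(A^k)_{st}$. Every other walk has weight of modulus at most $\tau^{j+1}\alpha^{k+j}$.
\end{proof}

This construction preserves symmetry and adds no uncertain entries. Its error can be made exponentially small with $\tau$ of polynomial size. So it suffices to prove (b) for $k=3$ and (c) for $k=6$.

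\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We use the bordered matrix of \cite{HHR}. For an integer matrix $M\ne0$, let
$$
A=\begin{pmatrix}C&x'\\x^T&0\end{pmatrix},\qquad C=\begin{pmatrix}0&M\\M^T&0\end{pmatrix},\qquad|x|\le e,\quad|x'|\le e,
$$
with $x'=x$ in the symmetric case. The last diagonal entry of $A^3$ is $x^TCx'$. In both cases its range has radius $2\|M\|_{\infty,1}$, and Theorem~\ref{thm:brs} applies.
\end{proof}

For (c) we reduce from projection games. Such a game consists of a bipartite graph $(U,V,\mathcal{E})$, labels $1,\dots,q$, and a map $\pi_{uv}$ from labels to labels for each $(u,v)\in\mathcal{E}$. Its value is the largest fraction of edges with $\pi_{uv}(\ell(u))=\ell(v)$, taken over all labelings $\ell$ of the vertices.

\begin{theorem}[PCP theorem with parallel repetition \cite{ALMSS,Raz}]\label{thm:raz}
There are constants $q_0\ge2$ and $c_0\in(0,1]$ with the following property. For every $m\ge1$, a 3-CNF formula of size $N$ can be turned in time $N^{O(m)}$ into a projection game with $q=q_0^m$ labels. The value of the game is $1$ if the formula is satisfiable, and at most $2^{-c_0m}$ otherwise.
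\end{theorem}

Encoding labels by Fourier coefficients is standard in hardness proofs for norms; see \cite{BRS,BGGLT}. The step specific to matrix powers is the next lemma. It produces a maximum of $q$ numbers from the cancellation between the two orders in which a walk can visit two diagonal entries.

Let $p$ be a power of two with $q<p\le2q$. From a Sylvester--Hadamard matrix take vectors $h_1,\dots,h_q\in\{\pm1\}^p$ orthogonal to each other and to $e$. Put $\nu=2^qp$.

\begin{lemma}\label{lem:gadget}
For $q\ge2$ one can construct, in time $2^{O(q)}$, a rational symmetric matrix $K_0$ of order $\nu$ and a rational linear map $f:\R^q\to\R^\nu$ with the following properties for all $\sigma\in\R^q$. First, $K_0e=0$ and $K_0f(\sigma)=0$. Second, as $Y$ ranges over diagonal matrices with entries in $[-1,1]$, the number $f(\sigma)^TYK_0Ye$ has modulus at most $\|\sigma\|_\infty$ and attains the value $\|\sigma\|_\infty/2$.
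\end{lemma}

\begin{proof}
We use matrices indexed by $\omega\in\{\pm1\}^q$. Let $X_i$ be the permutation matrix that flips $\omega_i$, and let $Z_i$ be diagonal with entries $\prod_{j\ne i}\omega_j$. Then $Z_i$ commutes with $X_i$ and anticommutes with $X_j$ for $j\ne i$. With $P_i=h_ih_i^T/p$, put
$$
K_0=\sum_iX_i\otimes P_i,\qquad D=\frac1\nu\sum_i\sigma_iZ_i\otimes I_p,\qquad f(\sigma)=De.
$$
The first property follows from $P_ie=0$. For $Y=\diag(y)$ we have
$$
f(\sigma)^TYK_0Ye=y^TDK_0y=\tfrac12y^T(DK_0+K_0D)y=\frac1\nu\,y^T\Big(\sum_i\sigma_iZ_iX_i\otimes P_i\Big)y.
$$
The $P_i$ are mutually orthogonal projectors and the $Z_iX_i$ are orthogonal matrices. So the matrix in parentheses has spectral norm $\|\sigma\|_\infty$, which gives the upper bound.

Choose $i$ with $|\sigma_i|=\|\sigma\|_\infty$, and let $z$ be the indicator vector of the set where the diagonal of $Z_i$ equals $\sgn\sigma_i$. This set has $2^{q-1}$ elements, and $X_iz=z$. The vector $y=z\otimes h_i$ gives the value $|\sigma_i|/2$.
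\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Take a game from Theorem~\ref{thm:raz} with $m\ge3$. For $x=(x_v)_{v\in V}$ with $x_v\in[-1,1]^p$, define
$$
\hat x_v(i)=\frac{h_i^Tx_v}{p},\qquad
\sigma_u(x)_i=\frac1{|\mathcal{E}|}\sum_{v:\,(u,v)\in\mathcal{E}}\hat x_v(\pi_{uv}(i)),\qquad
\Phi(x)=\sum_{u\in U}\|\sigma_u(x)\|_\infty .
$$
If a labeling $\ell$ satisfies all edges, then $x_v=h_{\ell(v)}$ gives $\Phi(x)\ge1$.

Conversely, fix any $x$ and label $u$ by an index $\ell(u)$ that maximizes $|\sigma_u(x)_i|$. By Bessel's inequality $\sum_i\hat x_v(i)^2\le1$, so we can give $v$ the label $i$ with probability at least $\hat x_v(i)^2$. By the Cauchy--Schwarz inequality,
$$
\Phi(x)^2\le\frac1{|\mathcal{E}|}\sum_{(u,v)\in\mathcal{E}}\hat x_v\big(\pi_{uv}(\ell(u))\big)^2.
$$
The right side is at most the expected fraction of satisfied edges. Thus $\Phi(x)\le2^{-c_0m/2}$ for all $x$ if the formula is unsatisfiable.

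Let $K=I_{|U|}\otimes K_0$, and let $F$ be the matrix with $Fx=\big(f(\sigma_u(x))\big)_{u\in U}$. Then $Ke=0$ and $KF=0$. Consider
$$
A=\begin{pmatrix}
0&x^T&0&0\\
x'&0&F^T&0\\
0&F&LK+Y&e\\
0&0&e^T&0
\end{pmatrix},
$$
where $L>0$, the matrix $Y$ is diagonal, and the entries of $x$, $x'$ and the diagonal of $Y$ range over $[-1,1]$. In the symmetric case $x'=x$. Let $s$ and $t$ be the first and last index, and write $A=B+L\tilde K$, where $B$ is the same matrix with $L=0$.

Direct multiplication gives
$$
e_s^TB=(0,x^T,0,0),\qquad e_s^TB^2=(x^Tx',0,(Fx)^T,0),\qquad Be_t=(0,0,e^T,0)^T.
$$
These vectors, as well as $e_s$ and $e_t$, are annihilated by $\tilde K$. Hence $e_s^TA^3=e_s^TB^3$ and $A^2e_t=B^2e_t$. The third blocks of these two vectors are $(Fx)^TY$ and $Ye$, so
$$
(A^6)_{st}=e_s^TB^3(B+L\tilde K)B^2e_t=(B^6)_{st}+L\,(Fx)^TYKYe.
$$
By Lemma~\ref{lem:gadget}, $(Fx)^TYKYe$ has modulus at most $\Phi(x)$. It equals $\Phi(x)/2$ for some $Y$ and vanishes for $Y=0$.

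Let $n$ be the order of $A$, let $\alpha\ge1$ bound the moduli of the entries of $B$, and take $L=2^m(n\alpha)^6$. Then $|(B^6)_{st}|\le2^{-m}L$. The range of $(A^6)_{st}/L$ therefore has radius at least $1/4-2^{-m}\ge1/8$ if the formula is satisfiable, and at most $2\cdot2^{-c_0m/2}$ otherwise. A $\gamma$-tight enclosure distinguishes the two cases whenever
$$
\gamma<2^{c_0m/2}/16.
$$

The construction takes time $N^{O(m)}2^{O(q)}$. For constant $\gamma$ a constant $m$ suffices, which proves NP-hardness. For $m=\lfloor\log_{q_0}\log_2N\rfloor$, the time and the order $n$ are $N^{O(\log\log N)}$, while $2^{c_0m/2}=(\log N)^{\Omega(1)}$. Since $\log n\le(\log N)^2$ for large $N$, the second claim follows.
\end{proof}

\section{Conclusions}

Unless $\mathrm{P}=\mathrm{NP}$, a fixed power of a general or symmetric interval matrix can be enclosed in polynomial time with constant entrywise overestimation exactly when the exponent is at most five. From the sixth power on, the obstruction applies to every polynomial method, including binary exponentiation and the spectral method of \cite{HHR}. For symmetric interval matrices satisfying the Assumption, eigenvectors admit a normwise guarantee that depends only on $\theta$, whereas entrywise guarantees are NP-hard even with the factor $2^{n^{1-\varepsilon}}$.

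Several questions remain. The constant $\gamma_0$ from our proof is large, and we have neither optimized it nor tested the algorithms numerically. For $k\ge6$ we give no upper bound matching Theorem~\ref{thm:main}(c). That lower bound concerns single entries and does not cover the sum of all radii, which is the measure used in the experiments of \cite{HHR}. Finally, Theorem~\ref{thm:eigvec} is proved only for symmetric interval matrices.

\end{document}
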